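# Planning with Continuous-state Offset Dynamics in Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In an offset-dynamics MDP, each step adds to the state a Gaussian vector whose mean and covariance depend on the action and on the type of the current state. These MDPs can be learned from polynomially many samples, but known planning guarantees are exponential in either the dimension or the horizon. We prove that both exponentials can be avoided at once. For any fixed number of types and actions, optimal values can be approximated in time quasi-polynomial in the dimension, the horizon and the inverse accuracy. The rewards and the type map may be arbitrary measurable functions, and the covariances may be singular. The result gives a probably approximately correct learner with polynomial sample complexity and quasi-polynomial computation per step.

## 1 INTRODUCTION

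Model-based reinforcement learning (RL) requires an agent both to estimate a model and to plan in it. In continuous state spaces, the second task can be far more expensive than the first. Brunskill et al. (2008, 2009) studied Markov decision processes (MDPs) on $\mathbb R^d$ with dynamics

$$s'=s+\beta_k+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma_k),\tag{1}$$

where $k$ is the pair formed by the type of $s$ and the action taken. There are $K$ such pairs, and the point of the model is that $K$ is small: a robot meets a few kinds of terrain and has a few controls. Their algorithm, CORL, is probably approximately correct (PAC) with sample complexity polynomial in $d$. However, it plans on a grid (Chow & Tsitsiklis, 1991), and its authors note that its running time is exponential in $d$.

Other planners do not remove the difficulty. Sparse sampling is exponential in the horizon (Kearns et al., 2002). So are the bounds for multilevel Monte Carlo (Beck et al., 2023). Random grids (Rust, 1997) need bounds on the transition densities, which for a Gaussian walk grow exponentially with $d$. Noise can improve the exponent of the accuracy when dimension and horizon are fixed (Belomestny, 2026b). For general Lipschitz MDPs, even with two actions, a cost exponential in the smaller of the dimension and the horizon is unavoidable (Belomestny, 2026a).

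We show that offset dynamics escape this tradeoff. With discount factor $\gamma$ and accuracy $\epsilon$, our planner runs in time

$$(2d)^{\Lambda^{O(1)}},\qquad \Lambda=K\ln\frac{8}{\epsilon(1-\gamma)}.\tag{2}$$

This is quasi-polynomial whenever $K$ is constant or polylogarithmic. It requires no smoothness and no bounds on $\beta_k$ or $\Sigma_k$. To our knowledge, no earlier bound for this model is subexponential in both the dimension and the horizon.

We then use the planner to obtain a PAC learner with the same computation per step. Finally, we observe that exponential dependence on $K$ cannot be avoided.

## 2 AN OFFSET-DYNAMICS PLANNER

We first rewrite the planning problem and then give the algorithm.

### 2.1 BACKGROUND

Rewards $R(s,a)$ lie in $[0,1]$. The reward function and the type map are measurable and can be evaluated at any state. We charge one unit for such an evaluation, for a standard normal draw, and for an operation on real numbers, including square roots, logarithms and exponentials.

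Given $s_0$, $a_0$ and $\epsilon\in(0,1)$, the planner must estimate the optimal action value $Q^*(s_0,a_0)$. Let $H\ge2$ be the least integer with $\gamma^H/(1-\gamma)\le\epsilon/2$.

Let $\omega=(B^1,\dots,B^K)$ be independent standard Brownian motions in $\mathbb R^d$. Offsets commute, so the state after pair $k$ has been used $n_k$ times can be written

$$s(n)=s_0+\sum_k\big(n_k\beta_k+\Sigma_k^{1/2}B^k(n_k)\big).$$

Here any factor of $\Sigma_k$ can serve as its square root. A trajectory is thus an increasing path in $D_0=\{n\in\mathbb N^K:|n|<H\}$, where $|n|=\sum_kn_k$. Mandelbaum (1986) represents bandit problems in the same way.

We will consider agents that are shown part of the future noise. For a vector $\tau$ of *reveal times*, let $\mathcal F_n^\tau$ be generated by

- the values $B^k(0),B^k(1),\dots,B^k(n_k)$, for all $k$;
- the values $B^k(t)$ with $t\ge\tau_k$, for all $k$;
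- the planner's random tables, which are defined below and are independent of $\omega$.

These $\sigma$-fields grow when $n$ increases or $\tau$ decreases. Write $E_n^\tau$ for conditional expectation given $\mathcal F_n^\tau$, and $e_k$ for the $k$-th unit vector. Given a region $D\subseteq D_0$ and bounded $\mathcal F_n^\tau$-measurable rewards $r(n,k)$, define $V=V^\tau[r]$ by

$$V(n)=\max_k\big\{r(n,k)+E_n^\tau V(n+e_k)\big\},\qquad n\in D.\tag{3}$$

An *exit* is a point $n+e_k\notin D$ with $n\in D$. Values at exits are zero unless stated otherwise.

The *root reward* is $r(n,k)=\gamma^{|n|}R(s(n),a)$ if $k=\langle\mathrm{type}(s(n)),a\rangle$, where at $n=0$ we also require $a=a_0$. For every other $k$ it is $-H$. Take $D=D_0$ and $\tau=\infty$, so that nothing is revealed. By backward induction, the penalized pairs are never chosen, and $V^\infty[r](0)$ is the optimal $H$-step action value. Hence

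$$|V^\infty[r](0)-Q^*(s_0,a_0)|\le\epsilon/2.\tag{4}$$

### 2.2 ALGORITHM

Every routine called at a count vector $n$ takes as input the future paths $B^k|_{[n_k,\infty)}$. The parameters $b,G,\nu,I,N,M_j$ are set in Section 4.

**Moves.** A *move* at $(n,\tau)$ changes each path $B^k$ independently. If $\tau_k=\infty$, it draws a new continuation after time $n_k$. If $\tau_k=n_k$, it does nothing. Otherwise it uses the grid

$$t_i=n_k+(\tau_k-n_k)\frac{(1+1/G)^i-1}{(1+1/G)^\nu-1},\qquad 0\le i\le\nu,$$

and proceeds in two stages. First, it keeps the values at the grid points and redraws the path between them as independent Brownian bridges. Second, it does the same keeping only $t_0$, $t_\nu$ and the midpoints of the grid cells. We write the result as $\mathsf M(\omega,\zeta)$, where $\zeta$ is the Gaussian randomness used.

**Averages.** Let $\mathrm{clip}_c$ be the projection onto $[-c,c]$. For a routine $F$, define

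$$\mathrm{Avg}_n^\tau[F;c](\omega)=\mathrm{clip}_c\Big(\frac1N\sum_{l=1}^Nw(\omega,\zeta_l)\,\mathrm{clip}_cF(\mathsf M(\omega,\zeta_l))\Big).\tag{5}$$

The signed weight $w$ is constructed in Lemma 4.2. Each average in Algorithm 1 is named by its task, block, line and indices. It has its own independent *table* $\zeta_1,\dots,\zeta_N$, which is drawn once and reused for every input $\omega$.

**Tasks.** A *task* $\Phi=(j,D,L,\tau,r,n^0)$ consists of a depth $j$, a region $D$ inside a box with side lengths $L_k$, reveal times $\tau$, a reward routine $r$, and an entry point $n^0\in D$. The root task $\Phi_0$ has depth $0$, region $D_0$, all sides $H$, $\tau=\infty$, the root reward, and entry $0$.

---

**Algorithm 1** $\mathrm{Value}(\Phi,n)$, for $\Phi=(j,D,L,\tau,r,n^0)$ and $n\ge n^0$

1. If $n\notin D$, return $0$.
2. If all $L_k=1$, return $\max_kr(n,k)$.
3. Form the *block* at $n$:
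$$L'_k=\max\{1,\lfloor(n_k-n_k^0)/2\rfloor\},\qquad \tau'_k=n_k+b(L'_k-1),$$
$$D'=\{m\in D: n_k\le m_k<n_k+L'_k\text{ for all }k\}.$$
4. Return $\mathrm{Avg}_n^\tau[U_I(n);HM_j]$, using the routines below.
5. At an exit $m$ of $D'$, every $U_i(m)$ is $\mathrm{Value}(\Phi,m)$.
6. For $m\in D'$, $U_0(m)=(2H-|m|)M_j$.
7. For $m\in D'$ and $0\le i<I$,
$$r_i(m,k)=\mathrm{Avg}_m^\tau[\,r(m,k)+U_i(m+e_k)-U_i(m);\,M_{j+1}].$$
8. For $m\in D'$ and $0\le i<I$, with child task $\Phi_{i,m}=(j+1,D',L',\tau',r_i,m)$,
$$U_{i+1}(m)=\mathrm{Avg}_m^\tau[\,U_i(m)+\mathrm{Value}(\Phi_{i,m},m);\,6HM_j].$$

---

The planner returns $\mathrm{Value}(\Phi_0,0)$. It stores every result, so no routine is evaluated twice on the same future paths. Paths need only be kept at the integers up to $(b+1)H$ and at the grid points of the moves. These are polynomially many times.

## 3 PLANNING COMPLEXITY

The analysis rests on three properties.

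1. Revealing the noise far beyond a block changes the block's value only slightly.
2. A weighted average of moves approximates $E_n^\tau$.
3. The input to any call is determined by a few of the moves that precede it.

The first property makes the recursion accurate. Line 7 shapes the reward by the current estimate $U_i$. Line 8 solves the shaped problem for a better-informed agent and averages out the extra information. This is an information relaxation (Rogers, 2007; Brown et al., 2010). Iterated relaxations were studied by Bender et al. (2016) and Chen et al. (2020). Lemma 4.3 shows that our relaxation reduces the error by a constant factor in each round. Its proof adapts the total-variance argument of Azar et al. (2013), and repeated error reduction around a reference value also appears in Sidford et al. (2018).

The difficulty is the cost of averaging. Redrawing the paths in full would give each call new descendants, and so an exponential tree. Reusing the paths would make the estimates depend on the very noise they should average out.

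The other two properties resolve this conflict. A move is local, so it carries information only a short way forward along a path. The agent advances faster than this information travels, and most moves soon have no effect on the remaining path (Lemmas 4.5 and 4.6). Yet signed weights let one local move imitate a full redraw (Proposition 4.1 and Lemma 4.2). The weights come from the standard use of Chebyshev polynomials to isolate one eigenvalue.

We use two facts about Gaussian vectors (Janson, 1997, Chapters 4 and 5). Let $u,u'$ be jointly Gaussian, each with a standard normal law.

- **Hermite degrees.** Suppose their cross-covariance has operator norm at most $\rho$. Then $f\mapsto E[f(u')\mid u]$ maps the Hermite component of degree $l$ into degree $l$, with norm at most $\rho^l$. Multiplying the cross-covariance by $\lambda\in[0,1]$ multiplies this map by $\lambda^l$.
- **Hypercontractivity** (Nelson, 1973). If the cross-covariance is $\theta\,\mathrm{Id}$, $p\ge2$ and $0\le\theta\le(p-1)^{-1/2}$, then $\|E[f(u')\mid u]\|_p\le\|f\|_2$.

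Factoring the correlation $\theta$ through $(p-1)^{-1/2}$ and applying both facts gives

$$\big\|E[f(u')\mid u]-Ef\big\|_p\le\theta\sqrt p\,\sqrt{\mathrm{Var}f}.\tag{6}$$

## 4 ANALYSIS

Let $C$ be a sufficiently large absolute constant. Choose the parameters in the following order:

- $J=\lceil\log_2H\rceil$, $P=K\lceil2+\log_{4/3}H\rceil$, $Z=KH^K$ and $\Gamma=CZ^2$.
- $M_j=H(13H)^j$ and $\epsilon_j=\frac\epsilon4(16H^2)^{-j}$.
- $I$ is the least integer with $4HM_J(3/4)^I\le\epsilon_J/H$.
- $\eta_j=\frac\epsilon4\Gamma^{-(I+P+1)j}$ and $\eta=\eta_{J+1}$.
- $p=\lceil\log_2(M_J/\eta)\rceil$ and $b=256Kp+1$.
- $W_0=(2I+1)P$, $W=J(b+1)W_0^2$ and $G=32W$.
- $\nu$ is the least integer with $(1+1/G)^\nu\ge bH+1$.

Each of $J,P,I,p,b,W,G,\nu$ and $\log(M_J/\eta)$ is at most $\Lambda^{O(1)}$. We record three facts about the recursion.

**(a) Blocks.** Since $n_k-n_k^0\le L_k-1$, either $L_k'=1$ or $L'_k\le(L_k-1)/2$. Thus depths are at most $J$. Since $b\ge2$, we also have $\tau'\le\tau$. For $m\in D'$ we have $m\le\tau'$, and

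$$\tau'_k-m_k\ge(b-1)(L_k'-1)\ge128KpL'_k\qquad\text{if }L'_k\ge2.\tag{7}$$

**(b) Sequences of blocks.** Passing from a block to the block at one of its exits raises some $n_k-n^0_k$ from $0$ to $1$, or multiplies it by at least $4/3$. Such a sequence within one task therefore has at most $\min\{P,H\}$ blocks.

**(c) Chains.** A *chain* is a sequence of nested calls starting at the root. Counts never decrease along it. The averages in lines 4, 7 and 8 *belong* to $\Phi$, so the reward routine of a child belongs to its parent.

Within a block, a chain meets averages in the order line 4, $U_I,r_{I-1},U_{I-1},\dots,U_1,r_0$, possibly skipping some. It enters a child only from some $U_{i+1}$ and leaves that child only through $r_i$. A task that has been left is thus never entered again, and tasks of equal depth occupy disjoint stretches of the chain. Each task contributes at most $W_0$ averages and $W_0$ children to a chain. No average occurs twice, so the integrand of an average is independent of that average's own table.

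### 4.1 AVERAGING ACCURACY

We first show that a sample strongly correlated with $u$ can be weighted to behave like an independent sample.

**Proposition 4.1** *Let $u,u'$ be jointly Gaussian standard vectors of dimension at most $d'$, whose cross-covariance has operator norm at most $1-\kappa$, with $0<\kappa\le 1$. Given $\alpha\in(0,1)$, put $h=\lceil2\kappa^{-1}\ln^2(2/\alpha)\rceil$. There is an explicit weight $w(u,u')$ such that, for all square-integrable $f$,*

$$\big\|E[wf(u')\mid u]-Ef\big\|_2\le\alpha\|f\|_2,\qquad \|w\|_2\le2\big(12h\sqrt{2d'}/\kappa\big)^h.$$

**Proof**: Let $T_h$ be the Chebyshev polynomial of degree $h$. Put $y=2h/\kappa$ and

$$q(x)=\frac{T_h(1-2(x-1)/y)}{T_h(1+2/y)}.$$

Then $q(0)=1$. The denominator is $\cosh(2h\,\mathrm{arsinh}\,y^{-1/2})\ge\frac12e^{h/\sqrt y}\ge1/\alpha$. The numerator has absolute value at most $1$ on $[1,1+y]$, and at most $(4x/y)^h\le e^{\kappa x}$ for larger $x$. Hence

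$$|q(x)|(1-\kappa)^x\le\alpha\qquad\text{for all real }x\ge1.\tag{8}$$

Set $\lambda=1-\kappa/(h\sqrt{2d'})$ and expand

$$q\Big(\frac{1-z}{1-\lambda}\Big)=\sum_{i=0}^hc_iz^i.$$

The absolute coefficients of $T_h$ sum to at most $3^h$. Those of its argument, as a polynomial in $z$, sum to at most $4/(1-\lambda)$. So $\sum_i|c_i|\le(12/(1-\lambda))^h$.

Consider the Gaussian law obtained by multiplying the cross-covariance by $\lambda^i$. Let $w_i$ be its density with respect to the actual law of $(u,u')$, and put $w=\sum_ic_iw_i$.

In singular-vector coordinates there are at most $d'$ independent correlated pairs. A pair with correlation $\rho\le 1-\kappa$ has principal variances $1\pm\rho$. The change of law alters each by a relative amount at most $h(1-\lambda)/\kappa=(2d')^{-1/2}$. A relative change $x$ in the variance of a centered scalar Gaussian has a likelihood ratio with second moment $(1-x^2)^{-1/2}$. Therefore

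$$Ew_i^2\le\big(1-1/(2d')\big)^{-d'}\le2,$$

which gives the bound on $\|w\|_2$.

Both laws give $u$ the same marginal. So if $f$ has Hermite degree $l$, then

$$E[wf(u')\mid u]=q(x_l)\,E[f(u')\mid u],\qquad x_l=\frac{1-\lambda^l}{1-\lambda}.$$

Constants are preserved. For $l\ge1$ we have $1\le x_l\le l$, so (8) bounds the norm of this map by $\alpha$. Different degrees are orthogonal, and the claim follows. □

From now on we view every routine as a random variable, evaluated on Brownian paths $\omega$. For an average $Y=\mathrm{Avg}_n^\tau[F;c]$, write

$$\bar Y=E_n^\tau[\mathrm{clip}_cF].$$

For constants and the root reward, the bar has no effect.

**Lemma 4.2** *There are weights computable in $\mathrm{poly}(d,\Lambda)$ operations, and a sample size $N=(2d)^{\Lambda^{O(1)}}$, such that every average in Algorithm 1 satisfies $E|Y-\bar Y|\le\eta$.*

**Proof**: If $\tau=\infty$, take $w=1$, which gives an unbiased sample. Otherwise, condition on the other tables and on the paths outside the intervals $(n_k,\tau_k)$. Inside these intervals the paths are independent bridges.

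Let $u$ list the input values at the interior grid points. Let $u'$ list the values at the midpoints after the first stage of the move. Standardize both vectors. Their joint law is the same as if both were read from the input. The second stage draws the paths from their conditional law given $u'$. Thus, with $f(u')=E[\mathrm{clip}_cF(\mathsf M(\omega,\zeta))\mid u']$,

$$E_\zeta\big[w(u,u')\,\mathrm{clip}_cF(\mathsf M(\omega,\zeta))\big]=E[wf(u')\mid u],\qquad Ef=\bar Y.$$

To bound the correlation of $u$ and $u'$, it suffices to treat one coordinate of one path. A linear functional of $u$ is a Wiener integral $\int g\,dB$, where $g$ has integral zero and is constant on grid cells. Linear functionals of $u'$ have the same form for the second partition. Covariances are $L^2$ inner products of the integrands.

Let $g_i$ be the value of $g$ on the $i$-th cell, whose length $\ell_i$ increases with $i$. Let $\Pi$ average over the cells of the second partition. Then

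$$\|g-\Pi g\|^2=\sum_{i<\nu}\frac{\ell_i\ell_{i+1}}{2(\ell_i+\ell_{i+1})}(g_{i+1}-g_i)^2\ge\frac14\sum_{i<\nu}\ell_i(g_{i+1}-g_i)^2.$$

Since $g$ has integral zero and the lengths increase, Cauchy–Schwarz gives

$$\|g\|^2\le\sum_i\ell_i(g_i-g_\nu)^2\le\nu^2\sum_{i<\nu}\ell_i(g_{i+1}-g_i)^2.$$

So the squared correlation is at most $1-1/(4\nu^2)$.

Apply Proposition 4.1 with $\kappa=1/(8\nu^2)$, $d'=Kd\nu$ and $\alpha=\eta/(2M_J)$. Every clipping level is at most $M_J$, so the bias is at most $\eta/2$ in $L^2$. By fact (c), the terms in (5) are independent given $\omega$ and the other tables. The sampling error is therefore at most $M_J\|w\|_2/\sqrt N$ in $L^2$. This is at most $\eta/2$ for some $N$ of the stated size. The outer clipping cannot increase the error. □

### 4.2 PLANNING ERROR

Write $Y\le_\xi Y'$ to mean $E(Y-Y')_+\le\xi$. Such inequalities can be added, with their subscripts, and are preserved by conditional expectation.

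We use the following comparison principle for (3). Let $\psi$ be adapted and agree with $V$ at the exits. Let $a_k\ge0$ be constants whose sum over the steps of any increasing path through $D$ is at most $a$. Put $\Delta(n,k)=r(n,k)+E_n^\tau\psi(n+e_k)-\psi(n)$. Then

$$\begin{aligned}\Delta(n,k)\le_\xi a_k\ \text{ for all }n,k\quad&\Longrightarrow\quad V\le_{Z\xi}\psi+a,\\ 0\le_\xi\max_k\{\Delta(n,k)+a_k\}\ \text{ for all }n\quad&\Longrightarrow\quad\psi-a\le_{Z\xi}V.\end{aligned}\tag{9}$$

Indeed, backward induction bounds the violation at $n$ by the conditional expectation of the sum of the violations of the hypothesis at all $m\ge n$. There are at most $Z$ of them.

The same induction gives two stability bounds. Changing each reward by $\xi$ in $L^1$ changes each value by at most $Z\xi$ in $L^1$. Changing each exit value by an amount $\le_\xi x$ in absolute value changes each value by an amount $\le_{Z\xi}x$.

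The next lemma bounds the advantage of the better-informed agent.

**Lemma 4.3** *Consider a block $(D',L',\tau')$ of a task with reveal times $\tau$. Let $r$ be bounded and $\mathcal F^\tau$-adapted, and put $V=V^\tau[r]$ and $V'=V^{\tau'}[r]$ on $D'$. Suppose $X>0$, $\xi\ge2^{-p}X$, and*

$$|V(n)|\le_\xi X,\qquad r(n,k)\le_\xi\frac X{8H}$$

*for all $n\in D'$ and all $k$. Then $|V'(n)-V(n)|\le_{O(Z^2\xi)}X/2$ on $D'$.*

**Proof**: Abbreviate $E_n=E_n^\tau$ and $E'_n=E_n^{\tau'}$. Put

$$v=\mathrm{clip}_XV,\qquad\phi(x)=\frac{(x+X)^2}{4X},\qquad\psi^\pm=v\mp\big(\phi(v)-X/4\big).$$

Both $\psi^\pm$ vanish at the exits and are $2$-Lipschitz functions of $v$. Also $\psi^+\le v+X/4$ and $\psi^-\ge v-X/4$.

Fix $n,k$. Let $\mu$ and $\sigma^2$ be the mean and variance of $v(n+e_k)$ given $\mathcal F_n^\tau$. Define the gap

$$g_k=V(n)-r(n,k)-E_nV(n+e_k).$$

The gaps are nonnegative and $\min_kg_k=0$. Since $E|v-V|\le\xi$, the difference $v(n)-\mu$ equals $r(n,k)+g_k$ up to $2\xi$ in $L^1$. On $[-X,X]$ we have $0\le\phi'\le1$, and $E_n\phi(v(n+e_k))=\phi(\mu)+\sigma^2/(4X)$. It follows that

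$$\phi(v(n))-E_n\phi(v(n+e_k))\le(v(n)-\mu)_+-\frac{\sigma^2}{4X}\le_{3\xi}g_k+\frac X{8H}-\frac{\sigma^2}{4X}.$$

Consequently,

$$\begin{aligned}r(n,k)+E_n\psi^+(n+e_k)-\psi^+(n)&\le_{5\xi}\frac X{8H}-\frac{\sigma^2}{4X},\\ \psi^-(n)-r(n,k)-E_n\psi^-(n+e_k)&\le_{5\xi}2g_k+\frac X{8H}-\frac{\sigma^2}{4X}.\end{aligned}\tag{10}$$

We now replace $E_n$ by $E'_n$. Nothing changes if $L'_k=1$, since $n+e_k$ is then an exit, or if $\tau'_k=\tau_k$. Otherwise, condition on $\mathcal F_n^\tau$. Then $\psi^\pm(n+e_k)$ is a function of $B^k(n_k+1)$. The extra information affects its law only through $B^k(\tau'_k)$.

Put $t=\tau'_k-n_k$ and $T=\tau_k-n_k$. Corresponding coordinates of these two vectors have squared correlation

$$\theta^2=\frac{T-t}{t(T-1)}\le\frac1t\le\frac1{128KpL'_k},$$

by (7), with $\theta^2=1/t$ when $T=\infty$. By (6), the variable $Y=(E'_n-E_n)\psi^\pm(n+e_k)$ has conditional $L^p$ norm at most $y=2\theta\sqrt p\,\sigma\le2X$. Hence $E_n(|Y|-2y)_+\le2^{1-p}y\le4\xi$, and

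$$|Y|\le_{4\xi}4\theta\sqrt p\,\sigma\le\frac{\sigma^2}{4X}+16p\theta^2X\le\frac{\sigma^2}{4X}+\frac X{8KL'_k}.$$

The variance term cancels against the one in (10). Under $E'_n$, the function $\psi^+$ thus satisfies the first hypothesis of (9), and $\psi^-$ the second, with error $O(K\xi)$ and

$$a_k=\frac X{8H}+\frac X{8KL'_k}.$$

A path through $D'$ has at most $H$ steps, of which at most $L'_k$ use pair $k$. So we may take $a=X/4$. This places $V'$ within $X/2$ of $v$ up to an error $O(KZ\xi)$, and the lemma follows. □

For a task $\Phi$, let $V_\Phi=V^\tau[\bar r]$ on its region. This is well defined because $\bar r$ is adapted to the parent's smaller $\sigma$-fields. At depth $j$ we have $|\bar r|\le M_j$ and $|V_\Phi|\le HM_j$.

**Lemma 4.4** *For every task $\Phi$ of depth $j$ and every $n\ge n^0$ in its region,*

$$|\mathrm{Value}(\Phi,n)-V_\Phi(n)|\le_{\eta_j}\epsilon_j.$$

**Proof**: We use downward induction on $j$. If line 2 applies, the expected error is at most $K\eta\le\eta_j$.

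Otherwise, fix a block and write $E_m=E_m^\tau$. Let $\tilde V$ solve (3) on $D'$ with reveal times $\tau$, rewards $\bar r$, and exit values $\overline{\mathrm{Value}}(\Phi,\cdot)$. Then $|\tilde V|\le2HM_j$. Define

$$X_i=\max\{4HM_j(3/4)^i,\ \epsilon_j/H\},\qquad\xi_i=\Gamma^i\eta_{j+1},$$

$$\rho_i(m,k)=\bar r(m,k)+E_m\bar U_i(m+e_k)-\bar U_i(m).$$

We claim that, throughout $D'$,

$$|\bar U_i-\tilde V|\le_{\xi_i}X_i,\qquad\rho_i\le_{\xi_i}\frac{X_i}{8H}.\tag{11}$$

For $i=0$, line 6 gives $|U_0|\le2HM_j$ and $\rho_0\le0$, so (11) holds.

Assume (11) for $i$. In this step every inequality marked $\le_*$ has error $O(Z^2\xi_i)$. Substitution in (3) shows that $V^\tau[\rho_i]=\tilde V-\bar U_i$ on $D'$. With $V'=V^{\tau'}[\rho_i]$, Lemma 4.3 gives

$$|\bar U_i+V'-\tilde V|\le_*X_i/2.$$

The integrand in line 7 is bounded by $M_j+12HM_j\le M_{j+1}$, so it is never clipped. Lemma 4.2 therefore gives $E|\bar r_i-\rho_i|\le3\eta$. Let $F$ be the integrand in line 8. By the induction on depth and stability in the rewards,

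$$|F-\bar U_i(m)-V'(m)|\le_*\epsilon_{j+1}.$$

The last two displays imply $|F|\le_*6HM_j$. Clipping thus changes $F$ by only $O(Z^2\xi_i)$ in $L^1$. Put $Y(m)=\bar U_i(m)+E_mV'(m)$. Applying $E_m$ gives

$$|\bar U_{i+1}-Y|\le_*\epsilon_{j+1},\qquad|Y-\tilde V|\le_*X_i/2.\tag{12}$$

Since $\epsilon_{j+1}\le X_{i+1}/(16H)$, this proves the first part of (11) for $i+1$.

For the second part, apply $E_m$ to $V'(m)\ge\rho_i(m,k)+E_m^{\tau'}V'(m+e_k)$. The tower property gives

$$\bar r(m,k)+E_mY(m+e_k)-Y(m)\le0.$$

At the exits, $Y=\bar U_{i+1}$. So (12) yields $\rho_{i+1}\le_*2\epsilon_{j+1}\le X_{i+1}/(8H)$. For $C$ large enough, all these errors are at most $\Gamma\xi_i$, which proves (11).

After $I$ rounds we have $X_I=\epsilon_j/H$. It remains to join the blocks. Let $h$ be the greatest length of a sequence of blocks starting at $n$. We show by induction on $h$ that

$$|\overline{\mathrm{Value}}(\Phi,n)-V_\Phi(n)|\le_{\Gamma^h\xi_I}h\epsilon_j/H.$$

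At the exits this holds with $h-1$, and outside $D$ both values are zero. Stability in the exit values gives $|\tilde V(n)-V_\Phi(n)|\le_{Z\Gamma^{h-1}\xi_I}(h-1)\epsilon_j/H$. Combining this with (11) and Lemma 4.2 gives the required bound for $U_I(n)$. Clipping at $HM_j$ and applying $E_n$ preserve that bound.

Finally, $h\le\min\{P,H\}$ by fact (b), and removing the bar costs $\eta$. The total error is at most $\Gamma^{I+P}\eta_{j+1}+\eta\le\eta_j$. □

### 4.3 RUNNING TIME

We next show that each routine sees few distinct inputs. Fix a pair $k$ and a segment of a chain containing no average of the root task. Let $n^*$ be the $k$-th count at the end of the segment.

A move at $(n,\tau)$ in the segment has *age* $g=n^*-n_k$. Call it *live* if $\tau_k-n_k>g/2$, and *dead* otherwise. Divide the ages into the classes $\{0\}$ and $[2^i,2^{i+1})$ for $i\ge0$.

**Lemma 4.5** *Each age class contains at most $W$ live moves.*

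**Proof**: Consider a live move at $(n,\tau)$ with age $g\in[2^i,2^{i+1})$. Suppose it belongs to a task with sides $L$, whose parent is $\Psi$. Then

$$b(L_k-1)\ge\tau_k-n_k>g/2.$$

In particular $L_k\ge2$. By line 3, the $k$-th count has advanced by at least $2L_k\ge\ell:=\max\{1,2^i/b\}$ since $\Psi$ was entered. The count therefore crosses all of $[n_k-\ell,n_k]$ during the stretch of the chain occupied by $\Psi$.

By fact (c), different parents of the same depth give intervals with disjoint interiors. All these intervals lie in one interval of length $2^i+\ell$. So there are at most $b+1$ such parents at each of at most $J$ depths. Each has at most $W_0$ children on the chain, and each child contributes at most $W_0$ moves. For age $0$, the same argument applies with $\ell=1$ and an enclosing interval of length $1$. □

**Lemma 4.6** *Deleting all dead moves from the segment does not change the final path $B^k|_{[n^*,\infty)}$.*

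**Proof**: Define a threshold $t$ by going backward through the segment. Start with $t=n^*$, and subtract $4g/G$ on passing a live move of age $g$. Ages do not decrease in this direction. By Lemma 4.5, on either side of any move of age $g$,

$$n^*-t\le\sum_{i:\,2^i\le g}W\,\frac{4\cdot2^{i+1}}G\le\frac{16Wg}G=\frac g2.\tag{13}$$

Now run the segment forward, once with the dead moves and once without. We show that the two paths always agree on $[t,\infty)$, where $t$ is the current threshold.

A dead move changes the path only before $\tau_k\le n^*-g/2\le t$, so it preserves agreement.

For a live move, let $t$ be the threshold just after it. By (13), $n_k\le t\le n^*$. If $t\ge\tau_k$, the move does not affect $[t,\infty)$. Otherwise $t\in[t_i,t_{i+1})$ for some grid cell. The output on $[t,\infty)$ then depends on the input only on $[t_{\max\{i-1,0\}},\infty)$.

If $g=0$, that interval begins at $t=t_0$. If $g\ge1$, note that $\tau_k-n_k\le bH$, so the choice of $\nu$ gives

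$$t_{i+1}-t_i\le\frac{t_i-n_k+1}G\le\frac{2g}G.$$

Earlier cells are shorter, so the interval begins no earlier than $t-4g/G$. In both cases the two inputs agree on it, and hence the outputs agree on $[t,\infty)$. □

We can now state the main result.

**Theorem 4.7** *Consider any MDP with dynamics (1), with $K$ type–action pairs, a measurable type map, measurable rewards in $[0,1]$, and arbitrary offsets and positive semidefinite covariances. For every $s_0,a_0$ and $\epsilon\in(0,1)$, Algorithm 1 returns an estimate $\hat Q$ with*

$$E|\hat Q-Q^*(s_0,a_0)|\le\epsilon.$$

*It always uses at most $(2d)^{\Lambda^{c}}$ operations, where $\Lambda=K\ln\frac8{\epsilon(1-\gamma)}$ and $c$ is an absolute constant.*

**Proof**: At the root, Lemma 4.4 bounds the expected error by $\epsilon_0+\eta_0=\epsilon/2$. Together with (4), this proves the accuracy claim.

A task is named by at most $J$ triples, each giving a block, a round and an entry point. An average is named by a task and a bounded number of further indices. So there are $\exp(\Lambda^{O(1)})$ averages. Each has $N$ table entries, giving $(2d)^{\Lambda^{O(1)}}$ possible moves.

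A chain contains at most $W_0$ moves of the root task. Cut it at these moves. In each resulting segment and for each $k$, Lemma 4.6 shows that the future of $B^k$ at the end is determined by its future at the start and the ordered list of live moves. By Lemma 4.5, that list has $O(W\log H)$ entries.

The input to any routine is therefore determined by lists of $O(KW_0W\log H)=\Lambda^{O(1)}$ moves in total. There are only $(2d)^{\Lambda^{O(1)}}$ such lists. Each routine is evaluated once per input, at a cost of $N\,\mathrm{poly}(d,H,\Lambda)$ operations and lookups. □

### 4.4 APPROXIMATELY OPTIMAL REINFORCEMENT LEARNING

We return to the learning problem of Brunskill et al. (2008). The rewards and the type map are known, the parameters $\beta_k,\Sigma_k$ are unknown, and the agent acts along a single trajectory. The argument is the usual one for R-max (Brafman & Tennenholtz, 2002; Kakade, 2003). What is new is the bound on computation.

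**Theorem 4.8** *For any $\epsilon,\delta\in(0,1)$, there is a learner that uses $(2d)^{\Lambda^{O(1)}}$ operations per step and, with probability at least $1-\delta$, is $\epsilon$-optimal from its current state on all but $\mathrm{poly}(d,K,\frac1\epsilon,\frac1\delta,\frac1{1-\gamma})$ steps.*

**Proof**: Let $h$ be the least integer with $\gamma^h\le\epsilon(1-\gamma)/8$, and put $\alpha=\epsilon(1-\gamma)/(8h)$. Declare a pair known after $N_0$ uses, and fit a Gaussian to its first $N_0$ offsets by their mean and covariance.

After an affine change of coordinates on its support, the true law is standard normal. The estimates then satisfy $E[\|\hat\beta\|^2+\|\hat\Sigma-\mathrm{Id}\|_F^2]=O(d^2/N_0)$. When the quantity in brackets is small, it bounds the Gaussian relative entropy up to a constant. By Markov's and Pinsker's inequalities, $N_0=O(Kd^2/(\alpha^2\delta))$ makes all $K$ fitted laws $\alpha$-accurate in total variation, with probability at least $1-\delta/2$.

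Form a model $\hat M$ using the fitted laws for known pairs. Give each unknown pair offset $0$, covariance $0$ and reward $1$. This model has the form (1). At every step, apply Theorem 4.7 to each action, with fresh tables and accuracy $\epsilon(1-\gamma)/(8K)$, and act greedily. The expected action gap is at most $\epsilon(1-\gamma)/4$ at every state. The resulting randomized policy $\hat\pi$ is therefore $\epsilon/4$-optimal in $\hat M$.

Suppose the fitted laws are accurate. Couple the true MDP and $\hat M$ for $h$ steps, or until an unknown pair is used. Coupling failures and truncation cost at most $(h\alpha+\gamma^h)/(1-\gamma)\le\epsilon/4$. An unknown pair can earn the maximum reward forever in $\hat M$, so $V^*_{\hat M}\ge V^*-\epsilon/4$.

Let $p_t$ be the probability, given the history at time $t$, that the learner uses an unknown pair within $h$ steps. By the same coupling, its value is at least

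$$V_{\hat M}^{\hat\pi}(s_t)-\frac\epsilon4-\frac{p_t}{1-\gamma}\ \ge\ V^*(s_t)-\frac{3\epsilon}4-\frac{p_t}{1-\gamma}.$$

It is thus $\epsilon$-optimal unless $p_t>\epsilon(1-\gamma)/4$. Unknown pairs are used at most $KN_0$ times, so $E\sum_tp_t\le hKN_0$. By Markov's inequality, with probability at least $1-\delta/2$ there are at most $8hKN_0/(\epsilon(1-\gamma)\delta)$ exceptional steps. □

## 5 DEPENDENCE ON THE NUMBER OF PAIRS

The hidden-reward argument of Kearns et al. (2002) shows why $K$ must appear in the exponent of (2).

**Proposition 5.1** *Let $d=K$ and $\gamma=1-1/h$ for an integer $h\ge2$. Any planner with expected error at most $1/100$ needs, on some instance, at least $\frac23\binom{h+K-2}{K-1}$ reward evaluations in expectation.*

**Proof**: Use one type and $K$ actions, with $\beta_k=e_k$ and $\Sigma_k=\sigma^2\mathrm{Id}$. Let $s_0=0$ and $a_0=1$. For each $n\in\mathbb N^K$ with $|n|=h$ and $n_1\ge1$, consider the reward that indicates the open cube of side $1$ centered at $n$. For small $\sigma$, its optimal action value is at least $\gamma^h/2\ge1/8$.

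Thresholding the planner's output at $1/16$ distinguishes this reward from the zero reward, with error probability at most $0.16$ in each case. So, on the zero reward, the planner must query each cube with probability at least $2/3$. The cubes are disjoint, and there are $\binom{h+K-2}{K-1}$ of them. □

For $h=K$ this bound is exponential in $K$.

## 6 CONCLUSION

Offset dynamics were introduced to make learning in continuous spaces statistically efficient. We have shown that the same structure also helps computation. With a fixed number of types and actions, planning and PAC learning need only quasi-polynomial time per decision, for arbitrary terrain, rewards and covariances.

The result is a complexity bound. Its exponent is large, and we do not propose the algorithm for practical use. We have not settled whether polynomial time is possible for fixed $K$. Our proof also uses Gaussian noise essentially, both in the bridge moves and in the signed weights, and does not cover general offset laws.
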